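# Asynchronous Gradient Descent with Nesterov's Exponent from Scheduled Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Stale gradients are usually treated as a cost: the standard guarantees for the recursion $w_{t+1}=w_t-\eta_t\nabla F(w_{t-\tau_t})$ deteriorate as the delays $\tau_t$ grow. We show that delays can instead produce acceleration. With delays and nonnegative step sizes fixed in advance, $T$ updates minimize every smooth convex function to accuracy $T^{-2+o(1)}$. This exponent is optimal among first-order methods. To our knowledge, the best previous rate for this recursion was the silver rate, about $T^{-1.2716}$. We also prove that delays smaller than $b$ leave an error of $\Omega(T^{-3/2}b^{-1/2})$ for all nonnegative step sizes. Hence the exponent 2 is attainable exactly when delays of size $T^{1-o(1)}$ are allowed.

## 1 Introduction

In asynchronous gradient descent a server hands its model to clients, and each client returns a gradient. The server subtracts a multiple of each gradient when it arrives, possibly after many other updates. It keeps no momentum vector and does no averaging. For smooth convex objectives the standard guarantee after $T$ updates with delay $\tau$ is $O((\tau+1)/T)$ [2, 14]. Nesterov's momentum method achieves the optimal $O(1/T^2)$ [12, 13].

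Part of this gap can be closed by step sizes alone. With fresh gradients the silver schedule [1] achieves $O(T^{-p})$, where
$$p=\log_2(1+\sqrt2)\approx1.2716 .$$
Recent lower bounds [10, 5, 16] show that step sizes cannot improve this exponent. On the other hand, Mitliagkas et al. [11] observed that under random staleness the expected update takes the form of a momentum step. To our knowledge it has remained unknown whether staleness can improve the worst-case exponent at all.

**Challenge.** Can asynchrony replace momentum as a source of acceleration, and how much delay does this take?

Our starting point is an idea of van Dijk et al. [15]. They treat the permissible delay as a budget and spend it on purpose, through rounds of increasing length with matching step sizes, in order to save communication and privacy noise. We spend the same budget on the convergence rate.

A momentum vector is a combination of old gradients, so stale updates can reproduce it. Doing so directly gains nothing, since $k$ momentum steps then cost about $k^2$ updates and the rate is again $1/T$. We therefore nest rounds of increasing length, so that older gradients are applied more rarely. This requires a guarantee that survives nesting.

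Related work is discussed in Appendix A. Our contributions are as follows.

**A guarantee that survives nesting:** We join $k$ copies of a schedule into one schedule that satisfies the same inequality, stronger by a factor of order $k^2$ (Theorem 1).

**Acceleration from delay:** Delays smaller than $b$ give error $O(T^{-p}b^{-(2-p)+o(1)})$, which is $T^{-2+o(1)}$ for $b=T$ (Theorem 2). The budget $\sqrt{t/\ln t}$ of [15] already gives an exponent above $1.635$.

**Long delays are necessary:** Delays smaller than $b$ leave error $\Omega(T^{-3/2}b^{-1/2})$, even if each update may combine all of the last $b$ gradients (Theorem 3).

## 2 Asynchronous gradient descent

We minimize a convex function $F:\mathbb R^d\to\mathbb R$ with $1$-Lipschitz gradient and a minimizer $w_*$. The dimension is arbitrary. For an $L$-Lipschitz gradient, divide all step sizes by $L$. We study the recursion
$$w_{t+1}=w_t-\eta_t\nabla F(w_{t-\tau_t}),\qquad \eta_t\ge0,\quad 0\le\tau_t\le t. \tag{1}$$
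A *schedule* of length $T$ is a sequence $(\eta_t,\tau_t)_{0\le t<T}$ chosen independently of $F$. Update $t$ *reads* the iterate $w_{t-\tau_t}$. Several updates may read the same iterate, and each of them counts towards $T$.

**Definition 1.** A schedule has *strength* $S>0$ if, for every $F$, every starting point $x$ and every $u$, its end point $y$ satisfies
$$2S\,(F(y)-F(u))+\|y-u\|^2+S^2\|\nabla F(y)\|^2\le\|x-u\|^2. \tag{2}$$

Taking $u=w_*$ and $D=\|x-w_*\|$ gives
$$F(y)-F(w_*)\le \frac{D^2}{2S},\qquad \|\nabla F(y)\|\le \frac DS,\qquad \|y-w_*\|\le D.$$
One fresh step of size 1 has strength 1 (Appendix B.3).

### 2.1 Asynchronous solution

For $k\ge2$ we use numbers $\Omega_k$ and $1=\rho_0>\rho_1>\dots>\rho_k=0$ that satisfy
$$\Omega_k(\rho_{j-1}-\rho_j)^2=\rho_{j-1}(1-\rho_j^2),\qquad 1\le j\le k. \tag{3}$$
They define the nonnegative coefficients
$$N_j=\frac{\rho_{j-1}(1-\rho_j^2)}{\rho_{j-1}^2-\rho_j^2},\qquad K_j=\frac{\rho_j(1-\rho_{j-1}^2)}{\rho_{j-1}^2-\rho_j^2}.$$

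**Algorithm 1:** $\mathrm{Join}_k(\mathcal A)$, for a schedule $\mathcal A$ of strength $S$.

Let $x_1=y_0$ be the starting point. For $j=1,\dots,k$:

1. Run $\mathcal A$ from $x_j$ and call the result $y_j$. Stop if $j=k$.
2. Write $y_j-y_{j-1}=-\sum_s\gamma_s\nabla F(w_s)$, grouping the updates made since $y_{j-1}$ by the iterate they read.
3. For each $s$ with $\gamma_sK_j>0$, make one update with the stale gradient $\nabla F(w_s)$ and step size $\gamma_sK_j/N_{j+1}$.
4. Make one update with $\nabla F(y_j)$ and step size $SN_j/N_{j+1}$. Call the result $x_{j+1}$.

The numbers $\gamma_s$ are sums of step sizes. They are nonnegative and independent of $F$, so Algorithm 1 is again a schedule of the form (1).

**Theorem 1.** *For every $k\ge2$, system (3) has a solution with $\Omega_k\ge k^2/16$, and $\Omega_2=1+\sqrt2$. If $\mathcal A$ has strength $S$, then $\mathrm{Join}_k(\mathcal A)$ has strength $\Omega_kS$.*

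The proof is in Appendices B.1 and B.2. Since $K_1=0$, the case $k=2$ inserts a single fresh step and adds no delay. This is the silver construction. Larger $k$ uses stale gradients and gains a factor of order $k^2$.

### 2.2 Increasing round lengths

We apply $\mathrm{Join}_k$ with a large $k$ until the delay budget is spent, and $\mathrm{Join}_2$ from then on. Appendix B.3 proves the following statements.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all integers $1\le b\le T$, some schedule of length $T$ has all delays smaller than $b$ and strength at least*
$$c\,T^p\,b^{2-p}\,e^{-C\sqrt{\ln b}}.$$

**Corollary 1.**

*(a) Let $\tau(t)=t^{\theta+o(1)}$ be nondecreasing, with $0\le\theta\le1$. A single infinite schedule with $\tau_t\le\tau(t)$ satisfies, whenever $t$ is a power of two,*
$$F(w_t)-F(w_*)\le t^{-p-(2-p)\theta+o(1)}\|w_0-w_*\|^2.$$

*(b) If $F$ is also $1/\kappa$-strongly convex, a periodic schedule reduces $\|w_t-w_*\|^2$ by a factor $\epsilon\le 1/2$ within $\sqrt\kappa\,e^{O(\sqrt{\ln\kappa})}\,O(\ln(1/\epsilon))$ updates.*

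*(c) Fix an integer $\ell\ge1$. Suppose the network forces every nonzero update to have delay at least $\tau_{\min}$, where $T^{1/\ell}\le\tau_{\min}\le T$. Then some schedule has error $O_\ell(\tau_{\min}^2/T^2)\,\|w_0-w_*\|^2$.*

Part (c) matches, up to a constant, the $\Omega(\tau_{\min}^2/T^2)$ lower bound of [2] for methods that move in the span of the gradients received. So under polynomial latency, adding further delay by design makes recursion (1) optimal.

## 3 Necessity of delay

Our lower bound covers the more general recursion
$$w_{t+1}=w_t-\sum_{s=\max\{0,\,t-b+1\}}^{t}\eta_{t,s}\nabla F(w_s),\qquad\eta_{t,s}\ge0. \tag{4}$$

**Theorem 3.** *For all $1\le b\le T$ and all coefficients in (4), there are a convex $F$ with $1$-Lipschitz gradient, a minimizer $w_*$ and a point $w_0$ with $\|w_0-w_*\|=1$ such that*
$$F(w_T)-F(w_*)\ge10^{-6}\,T^{-3/2}\,b^{-1/2}.$$

The proof is in Appendix C. Let $\mathcal E(T,b)$ be the best worst-case value of $(F(w_T)-F(w_*))/\|w_0-w_*\|^2$ over schedules (1) with delays smaller than $b$. Theorems 2 and 3 give
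$$\Omega\big((T/b)^{1/2}\big)\ \le\ T^2\,\mathcal E(T,b)\ \le\ O\big((T/b)^{2-p}\,e^{C\sqrt{\ln b}}\big).$$
This answers the challenge: **$\mathcal E(T,b)=T^{-2+o(1)}$ if and only if $b=T^{1-o(1)}$.**

**Parameter selection.** Theorem 2 uses about $\sqrt{\ln b}$ levels of joins with $k=e^{\Theta(\sqrt{\ln b})}$. Each $\Omega_k$ is the root of a one-dimensional equation. Small $k$ already helps. For $k=3$, system (3) reduces to $\Omega(\Omega^2-2\Omega-1)^2=(\Omega^2-1)^2$, with $\Omega_3\approx4.163$. Repeating this join gives the exponent $\log_3\Omega_3\approx1.298>p$.

## 4 Conclusion

Scheduled delays give the plain asynchronous recursion the optimal exponent of smooth convex optimization, and nearly linear delays are necessary for this.

Two finer questions remain open. We do not know whether the factor $e^{C\sqrt{\ln b}}$ can be removed. For $b=T^\theta$ with $0<\theta<1$, we only place the optimal exponent between $p+(2-p)\theta$ and $(3+\theta)/2$. Our results concern exact gradients and predetermined nonnegative step sizes, and they do not control the iterates inside a round.

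---

# Appendix

## A Algorithms

Let $\mathcal A_0$ be one fresh step of size 1, and let $\mathcal A_\ell=\mathrm{Join}_k(\mathcal A_{\ell-1})$. The updates in line 3 of Algorithm 1 read no new iterates. For this reason the overheads of the levels add rather than multiply.

**Lemma 1.** *For $\ell\ge1$, the schedule $\mathcal A_\ell$ reads at most $2k^\ell-1$ distinct iterates and has length $n_\ell\le\ell k^{\ell+1}$.*

**Proof.** A join reads the iterates read by its $k$ copies, together with $y_1,\dots,y_{k-1}$. By induction their number is at most $k(2k^{\ell-1}-1)+k-1=2k^\ell-1$.

Lines 3 and 4 therefore make at most $2jk^{\ell-1}$ updates after copy $j$. Summing over $j<k$ gives $n_\ell\le kn_{\ell-1}+(k-1)k^\ell$. With $n_0=1$ we obtain $n_\ell\le k^\ell(1+\ell(k-1))\le\ell k^{\ell+1}$. ∎

**Related work.** Definition 1 is a version, valid for every comparator $u$, of the inequalities used to concatenate undelayed step size schedules in [3, 17]. The extrapolation in Algorithm 1 is of the type used in the optimized gradient method [6], and recurrence (3) is that of the lemniscate method of [7]. Running an accelerated method on top of an inner solver is the principle of Catalyst [9]. What we add is that this extrapolation accepts any schedule satisfying (2), reproduces (2), and can be carried out with few stale updates. The methods of [4, 8] address the converse question of keeping explicit momentum effective under imposed delays.

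Our lower bound builds on the undelayed bounds [10, 5, 16], which are stronger than Theorem 3 when $b=1$. We take from them the idea of passing an overshoot along a chain of coordinates at selected long steps. The one-sided links and the extremal argument of Lemma 3 follow [5, 16]. Delay needs a new kind of link, because one long step can be spread over many interleaved updates. We build it from staggered orthogonal pieces in the manner of [12].

The preprints [5, 7, 10, 16] are cited from memory, and no proof below depends on them.

## B Proofs for asynchronous gradient descent

### B.1 The coefficients

Fix $\Omega\ge1$ and put $\rho_0=1$. As long as $r=\rho_{j-1}>0$, let $\rho_j$ be the smaller root of (3):
$$\rho_j=\frac{\Omega r-\sqrt{\Omega r(1-r^2)+r^2}}{\Omega+r}.$$
It is continuous in $\Omega$ and satisfies $0<r-\rho_j\le\Omega^{-1/2}$. The product of the two roots is $r(\Omega r-1)/(\Omega+r)$, so $\rho_j$ has the sign of $\Omega r-1$.

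We have $\rho_1=(\Omega-1)/(\Omega+1)$, and we put $\Omega_1=1$. Suppose that $\rho_{k-1}$ vanishes at $\Omega_{k-1}$ and is positive for larger $\Omega$. Then $\Omega\rho_{k-1}$ starts at $0$ and tends to infinity on $[\Omega_{k-1},\infty)$. Let $\Omega_k$ be the largest solution of $\Omega\rho_{k-1}=1$. Then $\rho_k$ vanishes at $\Omega_k$ and is positive beyond it, which completes the induction. For $k=2$ the equation is $\Omega^2-2\Omega-1=0$, so $\Omega_2=1+\sqrt2$.

To bound $\Omega_k$, let $\varphi(\rho)=\sqrt\rho-\sqrt{1-\rho}$, $r=\rho_{j-1}$ and $s=\rho_j$. By (3), $r-s\ge\sqrt{r(1-s)/\Omega_k}$. Hence
$$\varphi(r)-\varphi(s)\ge\frac{r-s}{2\sqrt r}+\frac{r-s}{2\sqrt{1-s}}\ge\frac{\sqrt{1-s}+\sqrt r}{2\sqrt{\Omega_k}}\ge\frac1{2\sqrt{\Omega_k}}.$$
The left sides sum to $2$, so $\Omega_k\ge k^2/16$.

### B.2 Proof of Theorem 1

We use only convexity and (2), so we may replace $F$ by $SF$ and assume $S=1$. Write $\Omega=\Omega_k$ and $F_j=F(y_j)$. For $0\le j<k$ put
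$$\sigma_j=\frac{1-\rho_j^2}{2\rho_j},\qquad \pi_j=N_{j+1}(x_{j+1}-y_j).$$
Then $\pi_0=0$, and Algorithm 1 gives $\pi_j=K_j(y_j-y_{j-1})-N_j\nabla F(y_j)$ for $j\ge1$. For $0\le j<k$ define
$$\begin{aligned}\Psi_j={}&\Omega(1-\rho_j)(F_k-F(u))+\Omega\sigma_j(F_j-F_k)+\tfrac12\|y_j-u\|^2+\tfrac12\|\pi_j\|^2\\&+\langle\pi_j,\ \rho_j(y_j-u)+\sigma_j(y_j-y_k)\rangle,\end{aligned}$$
and let
$$\Psi_k=\Omega(F_k-F(u))+\tfrac12\|y_k-u\|^2+\tfrac12\Omega^2\|\nabla F(y_k)\|^2.$$
Since $\Psi_0=\frac12\|y_0-u\|^2$, it suffices to prove $\Psi_j\le\Psi_{j-1}$ for $1\le j\le k$.

Fix $j$ and put
$$v=y_j-y_{j-1},\quad m=x_j-y_{j-1},\quad g=\nabla F(y_j),\quad Q=\tfrac12(\|v\|^2+\|g\|^2-\|m\|^2).$$
Inequality (2) for copy $j$ and convexity give, for every $z$,
$$\begin{aligned}P(z)&:=F_j-F(z)+\langle v-m,\,y_{j-1}-z\rangle+Q\le0,\\ H(z)&:=F_j-F(z)-\langle g,\,y_{j-1}-z\rangle-\langle g,v\rangle\le0.\end{aligned}$$

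**Case $j<k$.** Write $r=\rho_{j-1}$, $s=\rho_j$, $N=N_j$, $K=K_j$ and $\chi=s+\sigma_j=(s+1/s)/2$. The definitions of $N$ and $K$ give
$$1+sK=rN,\qquad K+s=sN/r,\qquad \sigma_jK=\sigma_{j-1}N. \tag{5}$$
Consequently
$$K^2+2\chi K+1=(K+s)(K+1/s)=N^2,\qquad K+\chi+N=\frac{N(r+s)^2}{2rs}. \tag{6}$$
Combining these with (3) gives
$$(r+s)N=\Omega(r-s),\qquad N(K+\chi+N)=\Omega\sigma_j,\qquad K(K+\chi+N)=\Omega\sigma_{j-1}. \tag{7}$$

Substitute $\pi_j=Kv-Ng$, $\pi_{j-1}=Nm$ and $y_j=y_{j-1}+v$. By (5) and (6),
$$\begin{aligned}\Psi_j-\Psi_{j-1}={}&\Omega(r-s)(F_k-F(u))+\Omega\sigma_j(F_j-F_k)-\Omega\sigma_{j-1}(F_{j-1}-F_k)\\&+N\langle r(v-m)-sg,\ y_{j-1}-u\rangle+N\langle\sigma_{j-1}(v-m)-\sigma_jg,\ y_{j-1}-y_k\rangle\\&+N^2Q-N(K+\chi)\langle g,v\rangle.\end{aligned}$$
We claim that this equals
$$rN\,P(u)+\sigma_{j-1}N\,P(y_k)+K(K+\chi)\,P(y_{j-1})+sN\,H(u)+\sigma_jN\,H(y_k)+KN\,H(y_{j-1}).$$
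The terms agree for the following reasons.

- The inner products with $y_{j-1}-u$ and $y_{j-1}-y_k$ agree directly.
- The weights of $P$ sum to $N^2$ by (5) and (6), and the weights of $H$ sum to $N(K+\chi)$. This accounts for the last line.
- The coefficients of $F(u)$, $F_j$ and $F_{j-1}$ agree by (7). Those of $F_k$ then agree too, because the coefficients of the function values sum to zero on each side.

All six weights are nonnegative, so $\Psi_j\le\Psi_{j-1}$.

**Case $j=k$.** Here $\rho_{k-1}=1/\Omega$, $N_k=\Omega$ and $\Omega\sigma_{k-1}=(\Omega^2-1)/2$. Therefore
$$\begin{aligned}\Psi_k-\Psi_{k-1}={}&F_k-F(u)+\langle v-m,\,y_{k-1}-u\rangle+\tfrac12\|v\|^2+\tfrac{\Omega^2}2(\|g\|^2-\|m\|^2)\\&+\tfrac{\Omega^2-1}2\big(F_k-F_{k-1}+\langle m,v\rangle\big)\\={}&P(u)+\tfrac{\Omega^2-1}2\big(P(y_k)+P(y_{k-1})\big)\le0.\qquad∎\end{aligned}$$

### B.3 Proofs of Theorem 2 and Corollary 1

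**One step.** Let $y=x-\nabla F(x)$. The standard inequality for smooth convex functions gives
$$\begin{aligned}F(x)&\ge F(y)+\langle\nabla F(y),x-y\rangle+\tfrac12\|\nabla F(x)-\nabla F(y)\|^2\\&=F(y)+\tfrac12\|\nabla F(x)\|^2+\tfrac12\|\nabla F(y)\|^2.\end{aligned}$$
Convexity gives $2(F(x)-F(u))\le\|x-u\|^2-\|y-u\|^2+\|\nabla F(x)\|^2$. Together these are (2) with $S=1$. By Theorem 1, $\mathcal A_\ell$ has strength $\Omega_k^\ell\ge(k^2/16)^\ell$.

**Theorem 2.** For $b$ above an absolute constant, take
$$\ell=\lceil\sqrt{\ln b}\,\rceil,\qquad k=\lfloor(b/\ell)^{1/(\ell+1)}\rfloor\ge2.$$
By Lemma 1, $\mathcal A_\ell$ has length at most $b$, so its delays are smaller than $b$. Its strength is at least
$$64^{-\ell}(b/\ell)^{2\ell/(\ell+1)}\ge b^2\cdot64^{-\ell}\ell^{-2}b^{-2/\ell}\ge b^2e^{-C\sqrt{\ln b}}.$$
For the remaining bounded values of $b$, use $\mathcal A_0$ and adjust $c$.

Now apply $\mathrm{Join}_2$ exactly $i=\lfloor\log_2\frac{T+1}{b+1}\rfloor$ times. This adds no delay and gives length at most $2^i(b+1)-1\le T$. It multiplies the strength by $2^{ip}\ge(T/(4b))^p$. Pad the result to length $T$ with zero steps. ∎

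**Corollary 1.** For (a), put $\eta_0=0$. On each round $2^i\le t<2^{i+1}$, use Theorem 2 with length $2^i$ and $b=\min\{\lfloor\tau(2^i)\rfloor+1,2^i\}$. No round increases the distance to $w_*$, so (2) for the last completed round gives the bound.

For (b), Theorem 2 with $b=T$ gives a schedule of strength $S\ge\kappa$ and length $O(\sqrt\kappa)\,e^{O(\sqrt{\ln\kappa})}$. By strong convexity, the left side of (2) at $u=w_*$ is at least $3\|y-w_*\|^2$. Repeat this schedule.

For (c), let $k=\lfloor(T/((\ell+2)\tau_{\min}))^{1/\ell}\rfloor$, so that $k\le\tau_{\min}$. If $k<2$, then $T/\tau_{\min}=O_\ell(1)$ and the zero schedule suffices. Otherwise insert $\tau_{\min}$ zero steps after each iterate that $\mathcal A_\ell$ reads. Every nonzero update then has delay at least $\tau_{\min}$. By Lemma 1 the length is at most $(\ell+2)\tau_{\min}k^\ell\le T$, and the strength is at least $64^{-\ell}\big(T/((\ell+2)\tau_{\min})\big)^2$. ∎

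## C Lower bound proofs

### C.1 Definitions

Put
$$R=3b,\qquad J=18R,\qquad B=4J(2R+1)\le1512\,b^2,\qquad \beta=4B,\qquad \lambda=9/4.$$
The *mass* of a set of times is the sum of all $\eta_{t,s}$ with $s$ in that set. An update that reads $w_s$ is included in $w_t$ for all $t\ge s+b$, and for no $t\le s$.

Split the times $0,\dots,T$ into $\lfloor T/b\rfloor-1$ consecutive *windows* of $b$ times each, followed by a *tail* of between $b+1$ and $2b$ times.

Repeatedly take a heaviest unassigned window, call it a *center*, and form a *cluster* from it and its unassigned neighboring windows. A cluster is an interval of at most $R$ times, and its center carries at least a third of its mass. No two centers are adjacent. Let $a_1,\dots,a_n$ be the cluster masses in time order, so that $n+1\le T/b$.

A set $E=\{k_1<\dots<k_q\}\subseteq\{1,\dots,n\}$ divides the other indices into *gaps* $G_1,\dots,G_{q+1}$, some possibly empty. Define
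$$U_i=\sum_{k\in G_i}a_k,\qquad W_i=U_i+\beta(|G_i|+1).$$

### C.2 The hard function

**Lemma 2.** *For every $E$ whose clusters have positive mass, there is an instance as in Theorem 3 with*
$$F(w_T)-F(w_*)\ge\frac1{9W_{q+1}}\prod_{i=1}^q\Big(\frac{a_{k_i}}{\lambda W_i}\Big)^2.$$

**Proof.** The function is a chain of $q+1$ links. Link $i$ pushes coordinate $i+1$ upward during cluster $k_i$, and this activates link $i+1$.

**Parameters.** For $i\le q$, let $X_i$ be all of cluster $k_i$ if neither neighboring cluster belongs to $E$, and its center otherwise. Let $Y_i$ be the mass of $X_i$, and put $X_{q+1}=\{T\}$. In all cases
$$\min X_{i+1}\ge\max X_i+b. \tag{8}$$
Set $D_1=1$ and
$$\delta_i=\frac{D_i}{\lambda U_i+B},\quad D_{i+1}=\delta_iY_i\quad(i\le q),\qquad \delta_{q+1}=\frac{D_{q+1}}{2(\lambda U_{q+1}+B)}.$$
Let $\Delta_i=4J\delta_i$. Link $i$ has $J$ *pieces*, with offsets $o_{ij}$ as follows:

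- $R$ *front* pieces, with offsets $(r-1)\Delta_i$ for $r=1,\dots,R$;
- $16R$ *main* pieces, all with offset $R\Delta_i$;
- $R$ *back* pieces, with offsets $(R+r)\Delta_i+\lambda\delta_iU_i$ for $r=1,\dots,R$.

The largest offset is $(\lambda U_i+B)\delta_i-\Delta_i$.

**The links.** Take mutually orthonormal vectors $e_1,\dots,e_{q+2}$ and $\xi_{ij}$, for $i\le q+1$ and $j\le J$. Put
$$u_{ij}=e_i-e_{i+1}+\sqrt{2J}\Big(\xi_{ij}-\frac1J\sum_l\xi_{il}\Big).$$
The vectors of one link are orthogonal, with squared norm $2J$. Vectors of adjacent links have inner product $-1$, and all other pairs are orthogonal.

For thresholds $\theta_i\ge0$ chosen below, define the *height* $h_{ij}(w)=\langle u_{ij},w\rangle-\theta_i-o_{ij}$ and
$$\phi_i(w)=\max\Big\{\sum_j\alpha_jh_{ij}(w)-2J\|\alpha\|^2\ :\ \alpha\ge0,\ \sum_j\alpha_j\le\delta_i\Big\}.$$
Let $F=\sum_i\phi_i$ and $w_0=e_1$.

Since $2J\|\alpha\|^2=\|\sum_j\alpha_ju_{ij}\|^2$, each $\phi_i$ is the conjugate of a $2$-strongly convex function. It is therefore convex and $\frac12$-smooth. Its gradient is $\sum_j\alpha_ju_{ij}$, where the *weights* $\alpha_j$ attain the maximum. Links of equal parity act on orthogonal subspaces, so $F$ is $1$-smooth. Also $F\ge0=F(0)$, so we take $w_*=0$.

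The optimality conditions give $\alpha_j=(h_{ij}-\omega)_+/(4J)$ for some $\omega\ge0$, with $\omega>0$ only if $\sum_j\alpha_j=\delta_i$. Hence:

- **(W1)** $\alpha_j=0$ if $h_{ij}\le0$ or $h_{ij}\le\max_lh_{il}-\Delta_i$.
- **(W2)** $\sum_j\alpha_j=\delta_i$ if $\max_lh_{il}\ge\Delta_i$.

Along the run, let $m_{ij}(t)=\sum_{t'<t}\sum_s\eta_{t',s}\alpha_{ij}(w_s)$ and $m_i=\sum_jm_{ij}$. Put $m_0\equiv1$ and $m_{q+2}\equiv0$. These quantities are nonnegative and nondecreasing in $t$, and
$$h_{ij}(w_t)=I_i(t)-o_{ij}-2Jm_{ij}(t),\qquad I_i(t):=m_{i-1}(t)+m_{i+1}(t)-\theta_i. \tag{9}$$

**Thresholds.** Put $\theta_1=0$. For $i\ge2$ put $\theta_i=m_{i-1}(\min X_{i-1})$, computed in the run on $\phi_1+\dots+\phi_{i-1}$. In that run, (9) shows that all heights of links $l\ge i$ are nonpositive up to and including time $\min X_{i-1}$. By (W1), the run on $F$ coincides with it up to that time, and these links have zero weights there.

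**The last piece stays unused.** Call a piece *unused* at time $t$ if its weight was zero at all earlier times. By (9) and (W1), while a piece is unused, every piece of its link whose offset is larger by at least $\Delta_i$ has weight zero. We follow link $i$ through three consecutive periods.

1. *Cluster $k_{i-1}$*, omitted if $i=1$. All pieces are unused at its start. By induction, front piece $r$ and all pieces of larger offset are unused at its $r$-th time. The cluster has at most $R$ times, so all main and back pieces have weight zero throughout.

2. *Gap $G_i$.* By symmetry the main pieces always have equal weights, each at most $\delta_i/(16R)$. During the gap they therefore satisfy $2Jm_{ij}(t)\le\lambda\delta_iU_i$. By (9) and (W1), all back pieces have weight zero throughout.

3. *Cluster $k_i$*, or the tail if $i=q+1$. By induction, back piece $r$ and all pieces of larger offset are unused at its $r$-th time. This period also has at most $R$ times.

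So the last back piece is unused at every $t\in X_i$, and
$$\max_jh_{ij}(w_t)\ge I_i(t)-(\lambda U_i+B)\delta_i+\Delta_i. \tag{10}$$

**Propagation.** We show by induction that $I_i(t)\ge D_i$ for $t\in X_i$. This is clear for $i=1$. If it holds for some $i\le q$, then (10) and (W2) show that link $i$ has total weight $\delta_i$ at every time in $X_i$. No update reading these times is included at time $\min X_i$, and by (8) all of them are included at every $t\in X_{i+1}$. For such $t$,
$$I_{i+1}(t)\ge m_i(t)-m_i(\min X_i)\ge\delta_iY_i=D_{i+1}.$$

At time $T$, (10) gives a piece of link $q+1$ with height at least $D_{q+1}/2+\Delta_{q+1}$. Putting weight $\delta_{q+1}$ on this piece yields
$$F(w_T)\ge\frac{\delta_{q+1}D_{q+1}}2=\frac1{4(\lambda U_{q+1}+B)}\prod_{i=1}^q\Big(\frac{Y_i}{\lambda U_i+B}\Big)^2.$$

Finally, $\lambda U_i+B\le\lambda W_i$ always, and $\lambda U_i+B=\lambda W_i/9$ if $G_i$ is empty. We have $Y_i=a_{k_i}$ unless $k_i$ borders an empty gap among $G_2,\dots,G_q$, and in that case $Y_i\ge a_{k_i}/3$. Each such gap thus compensates for both of its neighbors. Since $4\lambda=9$, the lemma follows. ∎

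### C.3 Selecting the clusters

For any $a\in[0,\infty)^n$, define gaps and their weights as in C.1, and put
$$\operatorname{cost}(E)=\prod_{i=1}^{q+1}W_i\ \prod_{k\in E}\frac\lambda{a_k},\qquad Z(a)=\min_E\operatorname{cost}(E).$$
The cost is infinite if $a_k=0$ for some $k\in E$. Call $E$ *optimal* if it attains the minimum.

**Lemma 3.** *The optimal sets are closed under union and intersection, and $Z(a)\le\beta(n+1)^{3/2}$.*

**Proof.** Adding $k$ to $E$ splits a gap of weight $x+a_k+z$ into gaps of weights $x$ and $z$. This multiplies the cost by
$$\frac{\lambda xz}{a_k(x+a_k+z)},$$
which is strictly increasing in $x$ and in $z$. So the logarithm of the cost is submodular on subsets of the support of $a$, which gives the first claim. Strictness also gives, for disjoint nonempty $E,E'$ of finite cost,
$$\operatorname{cost}(E\cup E')\operatorname{cost}(\emptyset)<\operatorname{cost}(E)\operatorname{cost}(E').$$
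In particular, any two nonempty optimal sets intersect.

We prove the bound by induction on $n$. For $n=0$ it is an equality. For $n\ge1$, the function $Z$ is positive and continuous. When $\max_ka_k\ge1$, the choice $E=\{k:a_k\ge1\}$ gives
$$Z(a)\le\frac{(\lambda(\beta+1)(n+1))^{n+1}}{\max_ka_k}.$$
So $Z$ attains its maximum, and we may assume that $a$ is a maximizer.

At any maximizer, every index lies in some optimal set, since otherwise a small increase of its entry would increase $Z$. In particular all entries are positive. No index lies in all optimal sets, since otherwise a small decrease would increase $Z$. By closure under intersection, $\emptyset$ is optimal at every maximizer.

Let $E$ be a minimal nonempty optimal set. Every nonempty optimal set meets $E$ and hence contains it. Suppose $E$ has distinct elements $k,k'$, with $a_k\ge a_{k'}$. Multiply $a_k$ and divide $a_{k'}$ by the same factor slightly above 1. This preserves the cost of all nonempty optimal sets and increases the cost of $\emptyset$. The result is a maximizer at which $\emptyset$ is not optimal, a contradiction.

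Thus $\emptyset$ and some singleton $\{k\}$ are both optimal. Let $x,z$ be the two gap weights of $\{k\}$. Then $Z=x+a_k+z=\lambda xz/a_k$, that is,
$$\frac xZ+\frac zZ+\lambda\frac{xz}{Z^2}=1. \tag{11}$$
The cost of a set containing $k$ factors over the two sides of $k$. Hence $x=Z(a_1,\dots,a_{k-1})$ and $z=Z(a_{k+1},\dots,a_n)$. By induction it suffices to show that
$$Z\le\bar Z:=(x^{2/3}+z^{2/3})^{3/2}.$$

Write $x/\bar Z=\cos^3\psi$, $z/\bar Z=\sin^3\psi$ and $\mu=\sin\psi\cos\psi\in(0,\frac12]$. With $\bar Z$ in place of $Z$, the left side of (11) equals
$$\sqrt{1-3\mu^2+2\mu^3}+\lambda\mu^3.$$
This is at most 1 exactly when $\frac{13}2\mu-\frac{81}{16}\mu^4\le3$. That polynomial increases on $[0,\frac12]$ and is below $2.94$ at $\frac12$. Since the left side of (11) decreases in $Z$, we conclude that $Z\le\bar Z$. ∎

### C.4 Proof of Theorem 3

Apply Lemma 3 to the sequence $(a_1,\dots,a_n,a_n,\dots,a_1)$. The union of an optimal set and its mirror image is optimal, so some optimal set is symmetric. Let $E$ be its first half. Its clusters have positive mass, because the cost is finite. The middle gap has weight at least $W_{q+1}$, so
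$$W_{q+1}\prod_{i=1}^q\Big(\frac{\lambda W_i}{a_{k_i}}\Big)^2\le\beta(2n+1)^{3/2}\le6048\,b^2\,(2T/b)^{3/2}.$$
Lemma 2 now gives $F(w_T)-F(w_*)\ge10^{-6}\,T^{-3/2}\,b^{-1/2}$. ∎
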